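# Query-Optimal Angluin Learning via Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barlocco and Kupke showed how to learn coalgebras for a finitary set functor with modal formulas as tests. On a $k$-branching system with $n$ behaviours their algorithm makes at most $n$ conjectures and asks $O(kmn^2)$ logical queries, where $m$ is the size of the largest counterexample. We give an algorithm for the same model that makes at most $n$ conjectures and asks $O(kn\log n)$ logical queries, however large the counterexamples are. It works for every finitary set functor and every expressive Boolean modal language, and it runs in polynomial time for fixed $k$. The bound is optimal up to a constant factor, already for DFAs. For Mealy machines, Kripke frames and Markov chains the number of conjectures can be lowered further to $O(\log\log n)$.

**Keywords:** automata learning, coalgebra, modal logic, query complexity

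## 1 Introduction

Angluin's $L^*$ algorithm [1] learns an automaton by running tests on its states. Barlocco and Kupke [2] observed that the tests can be formulas of a coalgebraic modal logic. The resulting $L^{co}$ algorithm is parametric in the type of system, and so it also learns bisimulation quotients of nondeterministic and probabilistic systems.

$L^{co}$ evaluates every subformula of every counterexample at every state that it has encountered, which takes $O(kmn^2)$ queries. In this paper we show that the query complexity of their learning problem is $\Theta(kn\log n)$. The factor $m$ disappears, and one factor $n$ becomes $\log n$.

### 1.1 What is learned

The teacher holds a possibly infinite pointed coalgebra $(X,\gamma,x)$ in which each state has at most $k$ successors. The learner has to find the finite well-pointed coalgebra $Y$ that is behaviourally equivalent to it. We write $n$ for the number of different behaviours among the states reachable from $x$.

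If the functor preserves preimages, as it does in all examples of [2], then $n$ is the size of $Y$. For other functors, successors can cancel each other, and $Y$ can be smaller. The bounds in [2] are stated in terms of the size of $Y$, but in general they have to be read with our $n$. Indeed, Proposition 4 gives a functor for which no deterministic learner is polynomial in $k$, $m$ and the size of $Y$.

### 1.2 Means and cost of learning

The learner has the same three kinds of access to the teacher as $L^{co}$. At first it knows only the state $x$.

- An *inspection* of a known state $s$ returns $\gamma(s)$ and makes the successors of $s$ known.
- A *logical query* asks whether a formula holds at a known state.
- A *conjecture* is a finite pointed coalgebra. The teacher accepts it if its point is behaviourally equivalent to $x$. Otherwise the teacher returns a formula on which the two points disagree.

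Inspections are implicit in [2], where at most $n$ states are inspected. We count them and keep this bound.

Our main tool is a *probe*: a formula with a hole, through which one can question a set of states while asking only at $x$. Probes replace the access words of automata learning. Since all such questions are asked at the same state, Boolean connectives can merge many of them into one query. This lets the learner ask for a compressed description of what has changed in its hypothesis.

### 1.3 Related Work

The closest work is [2], whose Theorem 3 and Proposition 1 we improve. Barlocco, Kupke and Rot [3] extend that algorithm to logics given by dual adjunctions, for functors that preserve preimages and intersections, and prove termination and correctness. Urbat and Schröder [4] give a general algebraic framework. We know of no earlier improvement of the query bound of [2] for arbitrary functors.

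For DFAs and Mealy machines, $O(kn^2+n\log m)$ membership queries suffice, by the binary search of Rivest and Schapire [5]. The same bound holds for $L^\#$ [6], and it has recently been verified formally [7]. An $\Omega(kn\log n)$ lower bound for membership and equivalence queries is given in [8] and improved in [9]. Our lower bound is a variant of the familiar counting argument, adapted to logical queries and formula counterexamples. Our upper bound uses the Boolean connectives of the language of [2], so it makes no claim about learning from plain membership queries.

Several ingredients are adapted from elsewhere. The analysis of counterexamples is a hybrid argument in the spirit of [5], but we search over blocks of states rather than over positions in the counterexample. Splitting one block at a time follows Kearns and Vazirani [10], and blocks are described by formulas as in coalgebraic partition refinement [11]. For compression we use group testing [12], enumerative coding [13] and Shannon codes [14]. That quotients of reachable coalgebras need not be reachable is shown in [15].

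## 2 Preliminaries

We use the setting of [2]. Thus $T$ is a finitary set functor, assumed without loss of generality to preserve inclusions and intersections. We write $\#S$ for the cardinality of $S$. Logarithms are binary, and $k\ge1$.

### 2.1 Coalgebra

A coalgebra is a map $\gamma:X\to TX$. A morphism $f:(X,\gamma)\to(X',\gamma')$ is a map with $Tf\circ\gamma=\gamma'\circ f$. Two states are *behaviourally equivalent* if morphisms into a common coalgebra identify them. A pointed coalgebra is *well-pointed* if it has no proper quotient and no proper pointed subcoalgebra [16].

For $t\in TX$ there is a least set $\mathrm{Base}(t)\subseteq X$ with $t\in T\mathrm{Base}(t)$, and this set is finite. The *successors* of a state $z$ are the elements of $\mathrm{Base}(\gamma(z))$. The following is immediate from the definition.

**Fact 1.** *The element $Tf(t)$ depends only on the restriction of $f$ to $\mathrm{Base}(t)$. Moreover $\mathrm{Base}(Tf(t))\subseteq f[\mathrm{Base}(t)]$, with equality if $T$ preserves preimages.*

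The states reachable from $x$ form a subcoalgebra, and the learner never sees any others. We therefore assume that every state of $X$ is reachable.

### 2.2 Coalgebraic Modal Logic

Let $\Lambda$ be a set of modal operators of finite arity. Each $r$-ary $\heartsuit\in\Lambda$ is interpreted by a predicate lifting. This assigns a set $[\![\heartsuit]\!]_S(\vec U)\subseteq TS$ to subsets $U_1,\dots,U_r\subseteq S$, in such a way that for all $f:S'\to S$ and $t\in TS'$

$$Tf(t)\in[\![\heartsuit]\!]_S(\vec U)\iff t\in[\![\heartsuit]\!]_{S'}(f^{-1}\vec U).\tag{1}$$

The language $\mathcal F(\Lambda)$ is generated from $\top$ by $\wedge$, $\neg$ and the operators in $\Lambda$. A state $z$ satisfies $\heartsuit(\varphi_1,\dots,\varphi_r)$ if $\gamma(z)\in[\![\heartsuit]\!]_X([\![\varphi_1]\!],\dots,[\![\varphi_r]\!])$. As in [2], the *size* of a formula counts distinct subformulas. We write $\varphi\equiv\psi$ if the two formulas hold at the same states of the teacher's coalgebra.

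We assume throughout that $\mathcal F(\Lambda)$ is *expressive*: states of any two coalgebras satisfy the same formulas exactly when they are behaviourally equivalent.

**Definition 1.** A *literal* over a set $B$ is an expression $\ell=\lambda(U_1,\dots,U_r)$, where $\lambda$ is $\heartsuit$ or $\neg\heartsuit$ for an $r$-ary $\heartsuit\in\Lambda$, and $U_j\subseteq B$. An element $\tau\in TB$ satisfies $\heartsuit(\vec U)$ if $\tau\in[\![\heartsuit]\!]_B(\vec U)$, and it satisfies $\neg\heartsuit(\vec U)$ otherwise.

### 2.3 Quotients and separation

The quotient of a coalgebra by behavioural equivalence is a coalgebra, and the quotient map is a morphism [2, Fact 2]. Let $Q$ be this quotient of $X$, so that $n=\#Q$. The well-pointed coalgebra $Y$ is the reachable part of $Q$. By Fact 1 we have $Y=Q$ if $T$ preserves preimages.

**Lemma 1.** *If $1\le\#B\le n$, then any two distinct $\tau,\tau'\in TB$ are separated by a literal.*

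*Proof.* Choose an injection $i:B\to Q$. Extend $Q$ by two new states $u,u'$ with transition structures $Ti(\tau)$ and $Ti(\tau')$. Let $h$ be the quotient map of the extended coalgebra by behavioural equivalence. Then $h\circ i$ is injective and has a left inverse, so $T(h\circ i)(\tau)\ne T(h\circ i)(\tau')$. Hence $h(u)\neq h(u')$.

By expressivity some formula separates $u$ from $u'$. It is a Boolean combination of formulas $\heartsuit(\vec\varphi)$, so one of these separates them too. By (1), the literal $\heartsuit(\vec U)$ with $U_j=i^{-1}[\![\varphi_j]\!]$ separates $\tau$ from $\tau'$. ∎

## 3 The $L^{pr}$ algorithm

We begin with probes and with the tables that the algorithm maintains. Next we describe the algorithm and state the main theorem. The lemmas needed for its proof come last. Throughout this section $n$ is finite.

### 3.1 Probes & Tables

A *context* $P$ is a formula that may contain any number of occurrences of a hole $\bullet$. We write $P[\chi]$ for the result of substituting $\chi$ for all of them. If $\chi\equiv\chi'$, then $P[\chi]\equiv P[\chi']$.

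**Definition 2.** A *probe* for a formula $\chi$ is a context $P$ with $x\models P[\chi]$ and $x\not\models P[\bot]$.

In a DFA, the context $[a_1]\cdots[a_j]\bullet$ is a probe for every formula that holds after reading $a_1\cdots a_j$. In general a probe need not single out any one state.

**Lemma 2.**

1. *A formula that has a probe holds at some state of $X$.*
2. *Let $P$ be a probe for $\chi$, and let $\xi$ be a formula. If $x\models P[\chi\wedge\xi]$, then $P$ is a probe for $\chi\wedge\xi$. Otherwise $P[(\chi\wedge\xi)\vee\bullet]$ is a probe for $\chi\wedge\neg\xi$.*
3. *If $P$ is a probe for $\chi\wedge\xi$, then $P[\bullet\wedge\xi]$ is a probe for $\chi$.*

*Proof.* If $\chi\equiv\bot$, then $P[\chi]\equiv P[\bot]$, which proves the first claim. For the others, substitute the formula in question and $\bot$ into the given context. ∎

A *partition* is a finite set $B$ of *blocks*, with formulas $\beta_b$ for $b\in B$ whose extensions are nonempty and partition $X$. Equivalent states lie in the same block, so $\#B\le n$. Let $c:X\to B$ send each state to its block, and put $\beta_U=\bigvee_{b\in U}\beta_b$ for $U\subseteq B$. Binary search with these formulas finds the block of a known state in at most $\lceil\log n\rceil$ queries.

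The *type* of a state $z$ is $\mathrm{tp}(z)=Tc(\gamma(z))\in TB$. For a literal $\ell=\lambda(\vec U)$ over $B$, put $\hat\ell=\lambda(\beta_{U_1},\dots,\beta_{U_r})$. By (1), $z\models\hat\ell$ holds exactly when $\mathrm{tp}(z)$ satisfies $\ell$.

**Definition 3.** A *table* is a partition $B$ with the following data.

Each block $b$ may have a *representative* $s_b$, which is an inspected state in $b$. It may also have a probe $P_b$ for $\beta_b$. We write $A$ for the set of blocks with a representative, and we call a block *active* if it has both a representative and a probe. The block $b_0$ containing $x$ is active, and $s_{b_0}=x$.

For an active block $b$, put $K_b=\mathrm{Base}(\gamma(s_b))$ and

$$\mathrm{Cand}_B(b)=\{Tf(\gamma(s_b))\mid f:K_b\to B\}.$$

Each active $b$ carries a *guess* $\tau_b$ and a finite set $\Gamma_b$ of literals over $B$ such that

- **(T1)** for each $\ell\in\Gamma_b$ the learner has a probe for $\beta_b\wedge\hat\ell$;
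- **(T2)** $\tau_b$ is the unique element of $\mathrm{Cand}_B(b)$ that satisfies all of $\Gamma_b$.

The set $\mathrm{Cand}_B(b)$ contains $\mathrm{tp}(s_b)$ and has at most $n^k$ elements, even if $TB$ is infinite. We do not require that $\tau_b=\mathrm{tp}(s_b)$. If the two differ, then (T1) and (T2) provide a formula that splits $b$.

Guesses are made as follows. Say that an active block $b$ *affirms* a formula $\xi$ if $x\models P_b[\beta_b\wedge\xi]$. Given a finite nonempty set $C\subseteq TB$, repeat the following step while more than one element remains. Choose, by a fixed rule, a literal $\ell$ that separates two remaining elements (Lemma 1). Keep the elements that satisfy $\ell$ if $b$ affirms $\hat\ell$, and keep the others if it does not. We write $\mathrm{sel}(b,C)$ for the element that survives.

This defines $\mathrm{sel}(b,C)$, but the learner will not find it by asking the questions one at a time.

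**Lemma 3.**

1. *Any Boolean combination of statements "$\mathrm{sel}(b,C)\in D$", for various $b$, $C$ and $D$, can be decided by one logical query.*
2. *A learner that knows $\mathrm{sel}(b,C)$ obtains, without further queries, a set of literals whose unique solution in $C$ is $\mathrm{sel}(b,C)$. For each literal $\ell$ in this set it also obtains a probe for $\beta_b\wedge\hat\ell$.*

*Proof.* The definition describes a decision tree with one leaf for each element of $C$. The learner can build this tree without queries. Every test in it is the truth value at $x$ of a formula $P_b[\beta_b\wedge\hat\ell]$. So "$\mathrm{sel}(b,C)=\tau$" is expressed at $x$ by a conjunction of such formulas and their negations. This gives the first claim.

For the second, take the literals along the path to $\mathrm{sel}(b,C)$, negate those that were not affirmed, and apply Lemma 2(2). ∎

### 3.2 The steps of the algorithm

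We say that a formula $\xi$ *refutes* $\tau\in TB$ if $\xi$ is false at every state of type $\tau$ whose successors all lie in blocks from $A$. The algorithm uses three subroutines.

**Activate.** This is run whenever a block $b$ becomes active. Find $\tau_b=\mathrm{sel}(b,\mathrm{Cand}_B(b))$ by binary search, using at most $\lceil k\log n\rceil$ queries. Let $\Gamma_b$ be the set given by Lemma 3(2).

**Split$(v,\xi)$.** This requires an active block $v$ with $s_v\not\models\xi$, and a probe for $\beta_v\wedge\xi$. Replace $v$ by two blocks:

- $v_0$ has the formula $\beta_v\wedge\neg\xi$ and the representative $s_v$;
- $v_1$ has the formula $\beta_v\wedge\xi$ and the given probe.

Let $B'$ be the new partition, and let $\pi:B'\to B$ merge $v_0$ and $v_1$. Every active $b\ne v$ receives the new guess

$$\tau'_b=\mathrm{sel}(b,C_b),\qquad\text{where } C_b=\{\sigma\in\mathrm{Cand}_{B'}(b)\mid T\pi(\sigma)=\tau_b\}.$$

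We call the computation of these guesses an *update*; Section 3.5 shows how to do it cheaply. Replace each $\lambda(\vec U)\in\Gamma_b$ by $\lambda(\pi^{-1}\vec U)$, and add the literals given by Lemma 3(2). Finally, if $s_v=x$, give $v_0$ the probe $\bullet$ and activate it.

**Audit$(b)$.** This requires an active block $b$. It also requires either that $\mathrm{Base}(\tau_b)\not\subseteq A$, or that we are given a formula $\xi$ refuting $\tau_b$ together with a probe for $\beta_b\wedge\xi$. Find the block of each successor of $s_b$, and hence $\mathrm{tp}(s_b)$. Then perform the first action that applies.

- If some successor lies in a block outside $A$, inspect it and make it the representative of that block.
- If $s_b\not\models\hat\ell$ for some $\ell\in\Gamma_b$, run Split$(b,\hat\ell)$. This condition can be read off from $\mathrm{tp}(s_b)$.
- Otherwise run Split$(b,\xi)$.

The algorithm starts with a single block, which has the formula $\top$, the representative $x$ and the probe $\bullet$. It activates this block. It then makes repeated *passes*, each of which performs the first applicable step below.

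1. **Missing representative.** If $\mathrm{Base}(\tau_b)\not\subseteq A$ for some active $b$, audit $b$.

2. **Missing probe.** Suppose that $b$ is active and that $b'\in\mathrm{Base}(\tau_b)$ is not. Let $g:B\to B$ send $b'$ to $b_0$ and fix all other blocks. Choose a literal $\ell=\lambda(\vec U)$ that holds for $\tau_b$ and fails for $Tg(\tau_b)$. Put $V_j=g^{-1}U_j$ and $\ell'=\lambda(\vec V)$. Ask whether $b$ affirms $\hat\ell$ and whether it affirms $\hat\ell'$.
   - If $b$ does not affirm $\hat\ell$, audit $b$ with $\xi=\neg\hat\ell$.
   - If $b$ affirms both, audit $b$ with $\xi=\hat\ell'$.
   - Otherwise give $b'$ the probe $P_b[\beta_b\wedge\lambda(\theta_1,\dots,\theta_r)]$, where $\theta_j=(\bullet\wedge\beta_{U_j})\vee(\neg\bullet\wedge\beta_{V_j})$.

3. **Conjecture.** Define a coalgebra $H=(A,\eta)$ by $\eta(b)=\tau_b$ for active $b$, and $\eta(b)=\tau_{b_0}$ for the other $b\in A$. Let $H_0$ be the part of $H$ reachable from $b_0$, pointed at $b_0$.

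   If a counterexample has already been received for the current partition, reuse it. Otherwise conjecture $H_0$. If the teacher accepts, take the quotient of $H_0$ by behavioural equivalence and return its reachable part.

   From the counterexample, obtain by Lemma 4 a block $b\in A$, a formula $\xi$ refuting $\eta(b)$, and a probe $P$ for $\beta_b\wedge\xi$. If $b$ is active, audit it with $\xi$. Otherwise give $b$ the probe $P[\bullet\wedge\xi]$.

### 3.3 Termination, correctness & complexity

**Theorem 1.** *Let $T$ be a finitary set functor and let $\mathcal F(\Lambda)$ be an expressive language for $T$. Let $(X,\gamma,x)$ be a $k$-branching pointed coalgebra whose reachable states fall into finitely many classes of behavioural equivalence, say $n$. Without knowing $k$ or $n$, the $L^{pr}$ algorithm terminates and returns the well-pointed coalgebra equivalent to $(X,\gamma,x)$. Whatever counterexamples the teacher chooses, it uses at most $n$ inspections, at most $n$ conjectures and*

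$$O(kn\log n)$$

*logical queries. The implied constant is absolute.*

*Proof.* The next two subsections establish the following.

- Every pass can be carried out and again yields a table (Lemmas 4 and 5).
- There are at most $3n-2$ passes, $n-1$ splits, $n$ inspections and $n$ conjectures (Lemma 6).
- All updates together take $O(kn\log n)$ logical queries (Lemma 9).

Hence the algorithm terminates, and it does so only when the teacher accepts $H_0$. The returned coalgebra is equivalent to $H_0$, it is reachable, and its states are pairwise inequivalent. So it is the required well-pointed coalgebra.

If $n=1$, no logical query is asked. Let $n\ge2$. At most $2n-1$ blocks are ever created, and each is activated at most once, at a cost of at most $\lceil k\log n\rceil$ queries. Apart from activations and updates, a pass asks at most two queries in Step 2, at most $\lceil\log n\rceil$ in Step 3, and at most $k\lceil\log n\rceil$ in an audit. The total is $O(kn\log n)$. ∎

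The bound $k$ is used only for the inspected states. In particular, termination does not need a uniform bound on the branching of $X$.

### 3.4 Lemmas for termination

We start with counterexamples. The learner never locates the subformula on which its conjecture goes wrong. It locates only the block, which is why the size of the counterexample does not matter.

**Lemma 4.** *Let $H=(A,\eta)$ be any coalgebra on $A$, and let $\varphi$ have different truth values at $x$ and at the state $b_0$ of $H$. With at most $\lceil\log n\rceil$ logical queries one can find a block $b\in A$, a formula $\xi_b$ refuting $\eta(b)$, and a probe for $\beta_b\wedge\xi_b$.*

*Proof.* For each subformula $\psi$ of $\varphi$, let $A_\psi\subseteq A$ be its extension in $H$. Define contexts by $G_\top=\top$, $G_{\neg\psi}=\neg G_\psi$ and $G_{\psi\wedge\psi'}=G_\psi\wedge G_{\psi'}$, and for $\psi=\heartsuit(\psi_1,\dots,\psi_r)$ by

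$$G_\psi=(\bullet\wedge\beta_{A_\psi})\vee\big(\neg\bullet\wedge\heartsuit(G_{\psi_1},\dots,G_{\psi_r})\big).$$

The hole marks the states at which the prediction of $H$ overrides the actual evaluation. Clearly $G_\psi[\bot]\equiv\psi$. Put $\psi^*=G_\psi[\beta_A]$. Then

$$z\models\psi^*\iff c(z)\in A_\psi\qquad\text{whenever }c(z)\in A.\tag{2}$$

For modal $\psi$ this holds by definition, and the Boolean cases follow by induction.

For $b\in A$, let $\xi_b$ be the disjunction that has one disjunct for each modal subformula $\psi=\heartsuit(\psi_1,\dots,\psi_r)$ of $\varphi$. The disjunct is $\neg\heartsuit(\psi_1^*,\dots,\psi_r^*)$ if $b\in A_\psi$, and $\heartsuit(\psi_1^*,\dots,\psi_r^*)$ otherwise.

We check that $\xi_b$ refutes $\eta(b)$. Let $z$ have type $\eta(b)$, and let all its successors lie in blocks from $A$. By (2), the formulas $\psi_j^*$ and $\beta_{A_{\psi_j}}$ agree on these successors. So (1) gives

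$$z\models\heartsuit(\psi_1^*,\dots,\psi_r^*)\iff\eta(b)\in[\![\heartsuit]\!]_A(A_{\psi_1},\dots,A_{\psi_r})\iff b\in A_\psi.$$

Hence $z\not\models\xi_b$.

Now enumerate $A=\{a_1,\dots,a_q\}$, and put $\Delta_i=\bigvee_{j\le i}(\beta_{a_j}\wedge\xi_{a_j})$ for $0\le i\le q$. We claim that $G_\psi[\Delta_q]\equiv\psi^*$ for all subformulas $\psi$. The proof is by induction, and only the modal case needs an argument. There the induction hypothesis gives

$$G_\psi[\Delta_q]\equiv(\Delta_q\wedge\beta_{A_\psi})\vee\big(\neg\Delta_q\wedge\heartsuit(\psi_1^*,\dots,\psi_r^*)\big).$$

We compare this formula with $\psi^*$ at a state $z$.

- If $c(z)\notin A$, both have the value of $\heartsuit(\psi_1^*,\dots,\psi_r^*)$.
- If $c(z)=b\in A$ and $z\models\xi_b$, both have the value of $\beta_{A_\psi}$.
- If $c(z)=b\in A$ and $z\not\models\xi_b$, the displayed formula has the value of $\heartsuit(\psi_1^*,\dots,\psi_r^*)$. By the definition of $\xi_b$, this holds exactly when $b\in A_\psi$. By (2), so does $\psi^*$.

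This proves the claim.

At $x$, the formula $G_\varphi[\Delta_0]$ has the value of $\varphi$. By the claim and (2), the formula $G_\varphi[\Delta_q]$ has at $x$ the value that $\varphi$ has at $b_0$ in $H$. These values differ, and the learner knows both. Binary search, keeping an interval whose endpoints have different values, therefore finds an $i$ such that $G_\varphi[\Delta_{i-1}]$ and $G_\varphi[\Delta_i]$ differ at $x$. It takes at most $\lceil\log q\rceil$ queries. Then $G_\varphi[\Delta_{i-1}\vee\bullet]$ or its negation is a probe for $\beta_{a_i}\wedge\xi_{a_i}$. ∎

**Lemma 5.** *Every pass can be carried out, and it preserves the conditions of Definition 3.*

*Proof.* Activation establishes (T1) and (T2) by Lemma 3(2).

*Split.* The block $v_0$ contains $s_v$, and $v_1$ is nonempty by Lemma 2(1). So $B'$ is a partition. Let $b\ne v$ be active. The set $C_b$ is nonempty, since it contains $Ti(\tau_b)$ for any section $i$ of $\pi$. Pulling a literal back along $\pi$ gives an equivalent formula, so the old probes remain valid.

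By (1), an element $\sigma\in\mathrm{Cand}_{B'}(b)$ satisfies the pulled-back literals exactly when $T\pi(\sigma)$ satisfies the old ones. Since $T\pi(\sigma)\in\mathrm{Cand}_B(b)$, condition (T2) shows that this is equivalent to $\sigma\in C_b$. Lemma 3(2) now gives (T1) and (T2) for the new guess.

*Audit.* In the second action, (T1) supplies the probe that Split needs. Suppose that the third action is reached. Then all successors of $s_b$ lie in blocks from $A$, and $\mathrm{tp}(s_b)=\tau_b$ by (T2). Fact 1 gives $\mathrm{Base}(\tau_b)\subseteq A$. So the audit was called with a refuting formula $\xi$ and a probe, and $s_b\not\models\xi$, as Split requires.

*Step 2.* We have $b'\neq b_0$, so $b'\notin\mathrm{Base}(Tg(\tau_b))$. Hence $Tg(\tau_b)\ne\tau_b$, and $\ell$ exists by Lemma 1. By (1), $\tau_b$ does not satisfy $\ell'$. Thus both $\neg\hat\ell$ and $\hat\ell'$ refute $\tau_b$, and in the first two cases Lemma 2(2) supplies the probe for the audit.

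In the third case, note that $U_j$ and $V_j$ agree outside $b'$. Therefore $\theta_j[\beta_{b'}]\equiv\beta_{U_j}$ and $\theta_j[\bot]\equiv\beta_{V_j}$. Since $b$ affirms $\hat\ell$ and does not affirm $\hat\ell'$, the given context is a probe for $\beta_{b'}$.

*Step 3.* Since Steps 1 and 2 do not apply, the base of every guess consists of active blocks. So $H$ is a coalgebra, and all states of $H_0$ are active. As long as no split occurs, active blocks stay active and keep their guesses. Hence $H_0$ is the same at all executions of Step 3 with the same partition, and a reused counterexample is still a counterexample. As $H_0$ is a subcoalgebra of $H$, Lemma 4 applies. The last assignment of a probe is justified by Lemma 2(3). ∎

**Lemma 6.** *A run has at most $3n-2$ passes, $n-1$ splits, $n$ inspections and $n$ conjectures.*

*Proof.* Consider the number of blocks, the number of blocks with a representative, and the number of blocks with a probe. Each starts at $1$ and is at most $n$. None of them decreases, because in a split one new block gets a representative and the other gets a probe. Every pass that does not end the run increases at least one of them. This bounds the passes and the splits.

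Every inspection after the first increases the second number. Finally, there is at most one conjecture for each of the at most $n$ partitions. ∎

### 3.5 Lemmas for the query bound

It remains to carry out the updates. There can be $n-1$ of them, so even one query per active block in each update would give a quadratic total. We assume $n\geq2$.

Consider a split of $v$. For $e\in\{0,1\}$, let $i_e:B\to B'$ be the section of $\pi$ with $i_e(v)=v_e$. For an active block $b\ne v$ we write

$$Z=\mathrm{Base}(\tau_b),\qquad Z'=\mathrm{Base}(\tau'_b),\qquad d=\#Z,\qquad d'=\#Z'.$$

Both $d$ and $d'$ are at most $\min(k,n)$. We say that $b$ *grows* in this update if $d'>d$.

**Lemma 7.** *We have $Z\subseteq\pi[Z']$, and hence $Z\setminus\{v\}\subseteq Z'$ and $d\le d'$. If $b$ does not grow, then $\tau'_b=Ti_e(\tau_b)$ and $Z'=i_e[Z]$ for some $e$. If moreover $v\notin Z$, this holds for both values of $e$.*

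*Proof.* The inclusion follows from $T\pi(\tau'_b)=\tau_b$ and Fact 1. If $d'=d$, then $\pi$ restricts to a bijection $Z'\to Z$. So $Z'$ contains at most one of $v_0,v_1$, and $i_e\circ\pi$ is the identity on $Z'$ for some $e$. Therefore $Ti_e(\tau_b)=T(i_e\circ\pi)(\tau'_b)=\tau'_b$. If $v\notin Z$, then $i_0$ and $i_1$ agree on $Z$. ∎

To handle growing blocks we give weights to their candidates. Fix $b$, and write $t=\gamma(s_b)$ and $K=K_b$. For a map $f$ from $K$ to a finite set, and for a candidate $\sigma$ with nonempty base, put

$$u(f)=\frac{\prod_a(\#f^{-1}(a))!}{(\#K)!},\qquad M(\sigma)=\sum_{\substack{f:K\to\mathrm{Base}(\sigma)\\ Tf(t)=\sigma}}u(f).$$

We call $M(\sigma)$ the *mass* of $\sigma$.

**Lemma 8.** *Every mass lies between $n^{-k}$ and $n^k$. Moreover, suppose that $Z\ne\emptyset$.*

1. *If $b$ does not grow, then $M(\tau'_b)=M(\tau_b)$.*
2. *The elements of $C_b$ with base $Z'$ have total mass at most $(k+1)^{d'-d}M(\tau_b)$.*

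*Proof.* A candidate has the form $\sigma=Tf_0(t)$. Composing $f_0$ with a retraction onto $\mathrm{Base}(\sigma)$ does not change $\sigma$, by Fact 1. So the sum defining $M(\sigma)$ has between $1$ and $n^k$ terms. The number $1/u(f)$ counts the maps with the same fibre sizes as $f$, so $n^{-k}\le u(f)\le1$. This proves the bounds.

If $b$ does not grow, Lemma 7 shows that composition with $\pi$ and with $i_e$ gives mutually inverse bijections between the terms of the two sums. These bijections preserve $u$.

For the last claim, let $\rho:B\to Z$ be a retraction, and let $g:Z'\to Z$ be the restriction of $\rho\circ\pi$. By Lemma 7, $g$ is surjective. If $f':K\to Z'$ satisfies $Tf'(t)\in C_b$, then $T(g\circ f')(t)=T\rho(\tau_b)=\tau_b$. It therefore suffices to show, for every $f:K\to Z$, that

$$\sum_{f':\,g\circ f'=f}u(f')\le(k+1)^{d'-d}\,u(f).$$

Group the maps $f'$ by their vector of fibre sizes $(j_{a'})_{a'\in Z'}$. A nonempty group has $\prod_{a\in Z}(\#f^{-1}(a))!\,/\prod_{a'\in Z'}j_{a'}!$ members, so it contributes exactly $u(f)$. Within each fibre of $g$, the sum of the $j_{a'}$ is fixed by $f$. So a vector is determined by $d'-d$ of its entries, each of which lies in $\{0,\dots,k\}$. Hence there are at most $(k+1)^{d'-d}$ groups. ∎

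We use two standard tools. First, a $j$-element subset of a set of size at most $n$ can be found with $O((j+1)\log n)$ questions of the form "does it meet this set?". One asks whether an undiscovered element is left and, if so, locates one by binary search. Second, positive weights $M(\sigma)$ with sum $W$ admit a binary prefix code, the Shannon code, in which $\sigma$ has length $\lceil\log(W/M(\sigma))\rceil$ [14, Ch. 5].

An update has three phases. By Lemma 3(1), each question in them is a single logical query.

- **(U1)** Find the set of growing blocks.
- **(U2)** Let $N$ be the number of active blocks $b\neq v$ that do not grow and have $v\in Z$. By Lemma 7, the new guess of each is described by one bit $e$. Ask for the binary digits of the number $N_0$ of zeros in this vector of $N$ bits. Then ask for the binary digits of its lexicographic rank among the $\binom N{N_0}$ vectors with $N_0$ zeros.
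- **(U3)** For each growing $b$, find the set $Z'\setminus(Z\setminus\{v\})$, and hence $Z'$. This set has at most $d'-d+1\le2(d'-d)$ elements. If $Z=\emptyset$, find $\tau'_b$ by binary search in $C_b$. Otherwise form the Shannon code for the masses of the elements of $C_b$ with base $Z'$, and ask for the code word of $\tau'_b$ bit by bit.

The remaining blocks do not grow and have $v\notin Z$. By Lemma 7, their new guesses are known without queries.

**Lemma 9.** *All updates of a run together take $O(kn\log n)$ logical queries.*

*Proof.* Each update has a fixed cost of $O(\log n)$. This covers the last question of (U1), the digits of $N_0$, and the rounding in the length of the rank. These costs add up to $O(n\log n)$. There remain the costs caused by growing blocks and the terms $\log\binom N{N_0}$.

*Growing blocks.* Follow one block $b$ from its activation until it is split or the run ends, and put $D=\min(k,n)$. The size of the base of its guess never decreases. So the increments $d'-d$ add up to at most $D$, and $b$ grows at most $D$ times. Finding $b$ in (U1) and finding $Z'$ in (U3) therefore cost $O(D\log n)$ in total. The case $Z=\emptyset$ occurs at most once in (U3), and it costs at most $\lceil k\log n\rceil$.

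By Lemma 8(2), each code word for $b$ has length at most

$$1+(d'-d)\log(k+1)+\log M(\tau_b)-\log M(\tau'_b).$$

By Lemma 8(1), the mass is unchanged in the updates where $b$ does not grow. So the sum telescopes, and the code words have total length at most

$$D+D\log(k+1)+2k\log n.$$

The function $y\mapsto\log(y+1)/y$ is decreasing for $y>0$, so $D\log(k+1)\le k\log(D+1)\le k\log(n+1)$. Thus $b$ causes $O(k\log n)$ queries in all. At most $2n-1$ blocks are ever created, which gives $O(kn\log n)$.

*Ranks.* Call a pair $(b,a)$ an *edge* if $b$ is active and $a\in\mathrm{Base}(\tau_b)$. Let $\deg(a)\le n$ be the number of edges into $a$, and put

$$\Psi=\sum_{a\in B}\log\big(\deg(a)!\big).$$

We have $\Psi=0$ at the start and $\Psi\ge0$ throughout. Deleting an edge does not increase $\Psi$, and inserting one increases it by at most $\log n$. An update changes the edges in three stages.

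1. The edges leaving $v$ are deleted, and so are the edges from growing blocks into $v$.
2. The remaining $N$ edges into $v$ are divided between $v_0$ and $v_1$. This lowers $\Psi$ by exactly $\log\binom N{N_0}$.
3. At most $2(d'-d)$ edges are inserted for each growing block.

The only other insertions happen at activation, one for each element of the base of the first guess. So at most $2k$ insertions are made for any one block. Consequently the terms $\log\binom N{N_0}$ add up to at most $2k(2n-1)\log n$. ∎

This completes the proof of Theorem 1. For bounded branching, the small number of queries does not come at the price of exponentially large formulas. To state this for an arbitrary functor, we count each of the following as one operation: computing $Tf(t)$, computing $\mathrm{Base}(t)$, testing equality in $TB$, evaluating a literal, and finding a separating literal.

**Proposition 1.** *Fix $k$ and a bound on the arities in $\Lambda$. Then $L^{pr}$ can be implemented with a number of operations polynomial in $n$ and the maximal counterexample size $m$. In particular, all its queries have polynomial size.*

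*Proof.* Store all formulas in one directed acyclic graph. Substitution into a context copies only the nodes that contain the hole. Each probe $P_b$ arises from $\bullet$, from a context $G_\varphi$, or from the probe of an earlier block, by adding boundedly many such nodes. So it has $O(m+n)$ of them, and the same holds for the probes in (T1).

Candidate sets, their decision trees, masses and codes are computed by enumerating at most $n^k$ maps. The number of zeros and the lexicographic rank of a bit vector are computable in polynomial time. Their digits are therefore given by Boolean circuits that can be constructed in polynomial time. Thus each of the $O(n)$ passes takes polynomially many operations and adds polynomially many nodes to the graph. The final quotient is computed by partition refinement on at most $n$ states. ∎

## 4 Examples

We consider three groups of examples. DFAs show that Theorem 1 is optimal. The systems treated in [2] need very few conjectures. Systems with cancellation show that the parameter $n$ cannot be replaced by the size of $Y$.

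**Example 1 (Deterministic automata).** Let $T=2\times(-)^I$, where $\{0,1\}\subseteq I$ and $\#I=k$. As in [2], a language is presented by the coalgebra on $I^*$ in which the $a$-successor of $w$ is $wa$.

**Proposition 2.** *Let $k\ge2$ and $n\ge6$, and fix any expressive language. Every learner for languages with at most $n$ states needs a total of $\Omega(kn\log n)$ inspections, logical queries and conjectures in the worst case. The same holds for the expected total of a randomised learner that is always correct.*

*Proof.* Let $q=2^j$ be the largest power of two with $4q-2\le n$. Then $q\ge2$ and $q>n/8$. For $F:\{0,1\}^j\times I\to\{0,1\}^j$, put

$$L_F=\{uaw\mid u\in\{0,1\}^j,\ a\in I,\ w\in I^*,\ |w|<j,\ \text{bit }|w|+1\text{ of }F(u,a)\text{ is }1\}.$$

A DFA for $L_F$ uses $2q-1$ states to read $u$. It uses another $2q-1$ states to hold the remaining suffix of $F(u,a)$, with the empty suffix as a rejecting sink. The $q^{kq}$ languages $L_F$ are distinct.

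For each possible conjecture $H$, fix a formula $\varphi_H$ as follows. For every $L_F$ other than the language of $H$, choose a formula that holds for $H$ and fails for $L_F$. Let $\varphi_H$ be the conjunction of these formulas. The teacher returns $\varphi_H$ whenever $H$ is wrong.

Now every query of any of the three kinds has at most two possible answers. A deterministic learner is therefore a binary decision tree with a separate leaf for each $F$. The average depth of these leaves is at least $kq\log q$. Averaging over the random choices gives the randomised claim. ∎

**Example 2 (Mealy machines, Kripke frames, Markov chains).** Call a language *exact* if, for every finite set $B$, each $\tau\in TB$ is the unique solution of a finite set of literals. The usual languages for the following systems are exact.

- For Mealy machines over finite alphabets, use the output atoms and the literals $[i]\{b\}$. DFAs are treated in the same way.
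- For finitely branching Kripke frames, use the literals $\Diamond\{b\}$ and $\neg\Diamond\{b\}$.
- For Markov chains with finitely many atoms, let $L_p$ mean "with probability at least $p$". The literals $L_{\mu(b)}\{b\}$ determine the distribution $\mu$, and the atoms and their negations determine the label.

All these functors preserve preimages. Since Theorem 1 does not depend on the size of counterexamples, the learner can afford to produce large ones itself.

**Proposition 3.** *If $T$ preserves preimages and the language is exact, then Theorem 1 holds for a variant of $L^{pr}$ that makes at most $2+\log\log(2n)$ conjectures.*

*Proof.* For any coalgebra $(X,\gamma)$, let $\gamma_0:X\to1$ be the unique map, and let $\gamma_{d+1}=T\gamma_d\circ\gamma:X\to T^{d+1}1$. For a state $h$ of a finite coalgebra $(H,\eta)$, we construct the usual characteristic formula $\chi_h^d$. It holds at a state $z$ exactly when $\gamma_d(z)=\eta_d(h)$.

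Put $\chi^0_h=\top$. For the inductive step, let $E=\eta_d[H]$. Let $j:T^d1\to E+\{*\}$ fix $E$ and send everything else to $*$. Put $w=\eta_{d+1}(h)\in TE$. Since $T$ preserves preimages, Fact 1 shows that $Tj(w')=w$ holds exactly when $w'=w$. Take literals that determine $w$ in $T(E+\{*\})$. Replace each argument $U$ in them by the Boolean combination of depth-$d$ characteristic formulas that defines $(j\circ\gamma_d)^{-1}(U)$. By (1), the conjunction of the results is the required $\chi_h^{d+1}$.

On the disjoint union of $X$ and $H_0$, the kernels of the maps into $T^d1$ form a decreasing chain of equivalence relations. All of them contain behavioural equivalence, which has at most $2n$ classes. So for some $d<2n$ the kernels at $d$ and $d+1$ coincide. This relation is then the kernel of a coalgebra morphism, and so it equals behavioural equivalence. Hence $H_0$ is correct if $x\models\chi_{b_0}^d$ for some $d\ge2n$.

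The variant keeps a depth $d$, initially $2$. Before making a conjecture, it asks whether $x\models\chi^d_{b_0}$. If not, it uses this formula as the counterexample. If so, it makes the conjecture. A rejection then implies $d<2n$, and the learner replaces $d$ by $d^2$.

The $i$-th rejection thus implies $2^{2^{i-1}}<2n$, which gives the bound. At most $n$ logical queries have been added. ∎

**Example 3 (Weights modulo two).** Let $TX$ consist of the pairs $(a,S)$ of a label $a\in\mathbb N$ and a finite set $S\subseteq X$, and put

$$Tf(a,S)=\big(a,\{y\mid\#(S\cap f^{-1}(y))\text{ is odd}\}\big).$$

For each finite $F\subseteq\mathbb N$, the nullary operator $\mathsf{in}_F$ says that the label lies in $F$. The unary operator $\oplus$ says that an odd number of successors satisfy its argument. Literals separate the elements of every $TX$. For a finitary functor this implies that the language is expressive [17].

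**Proposition 4.** *For this functor, every $h\ge1$ and every deterministic learner, there is a finite $3$-branching target with $\#Y=h+1$ on which the learner needs at least $2^h$ queries of the three kinds in total. The teacher needs only counterexamples of size $h+2$.*

*Proof.* The targets are complete ternary trees of height $h$, pointed at the root. Each node has a positive integer *value*. The children of a node of value $a$ have values $a,a',a'$ in some order, where $a'=a$ is allowed. Leaves are labelled by their value and inner nodes by $0$.

Two children of equal value cancel. So a node of height $i$ and value $a$ is equivalent to a chain of $i$ states labelled $0$ followed by one state labelled $a$. In particular $\#Y=h+1$. A formula has the same truth value on these chains for all positive $a$ that it does not mention.

The teacher assigns values gradually. Call a node *open* if it has no value yet, and call a positive number *fresh* if it has occurred in no query or answer. The teacher maintains two conditions. A node with a value has no open descendants. An open inner node has either three open children, or one open child and two children of equal value. Under these conditions, any subtree can be completed by giving one common value to all its open nodes.

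Values are always fresh when they are assigned. So the teacher can answer a logical query at an open node as it would for a fresh value. Queries at nodes with a value, and inspections of inner nodes, have determined answers. A conjecture whose set of labels is $F$ receives the counterexample $\oplus^h\neg\mathsf{in}_F$. This formula is false in the conjecture, and it will be true at the root.

When an open leaf $z$ is inspected, let $y$ be the highest node whose subtree has $z$ as its only open leaf. If $y$ is not the root, its parent has three open children. The teacher then completes the subtrees of $y$ and of one sibling with the same fresh value. This preserves both conditions.

To see how long this can continue, give each open node a weight. A leaf has weight $1$. A node with one open child has the weight of that child. A node with three open children has the sum of their two smallest weights. Initially the root has weight $2^h$.

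The node $y$ above has weight $1$, so it is not the root as long as the root has weight at least $2$. The completion lowers the weight of the parent of $y$ by at most $1$. It therefore lowers the weight of the root by at most $1$.

Hence the root is still open after $2^h-1$ queries. Completing the tree with either of two fresh values gives two inequivalent targets, both consistent with all answers. ∎

$L^{co}$ asks a logical query about every state other than $x$ that it inspects. So Proposition 4 shows that the bound of [2, Proposition 1], read with $n=\#Y$, needs an additional hypothesis, such as the preservation of preimages assumed in [3]. The step that needs it is [2, Lemma 1], which uses that quotients of reachable coalgebras are reachable.

**Remark 1.** With cancellation, $n$ can be infinite although $Y$ is finite. Termination can be ensured in this case too. Consider the learner that, for $d=1,2,\dots$, inspects all states within distance $d$ of $x$. It then conjectures the finitely many pointed coalgebras on sets $\{1,\dots,j\}$, $j\le d$, whose transitions have the form $Tf(\gamma(s))$ for inspected states $s$. Since $Y$ is a subcoalgebra of $Q$, this learner eventually conjectures a copy of $Y$. Alternating its queries with those of $L^{pr}$ gives a learner that terminates whenever $Y$ is finite, and that still uses $O(kn\log n)$ queries in total when $2\le n<\infty$.

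## 5 Conclusions

Learning coalgebras via logic takes $\Theta(kn\log n)$ queries in the worst case. The upper bound is uniform in the functor and the logic, and it does not depend on the size of the counterexamples.

Two questions remain. The generic implementation enumerates up to $n^k$ candidates for each block. It would be useful to know for which functors the optimal number of queries can be reached in time that is also polynomial in $k$. Moreover, we use the Boolean connectives both to analyse counterexamples and to merge questions. We do not know how much of the result carries over to the weaker logics allowed in [3].

## References

1. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation **75**(2) (1987) 87–106
2. Barlocco, S., Kupke, C.: Angluin learning via logic. In: LFCS 2018. Volume 10703 of LNCS. Springer (2018)
3. Barlocco, S., Kupke, C., Rot, J.: Coalgebra learning via duality. In: FoSSaCS 2019. arXiv:1902.05762
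4. Urbat, H., Schröder, L.: Automata learning: An algebraic approach. In: LICS 2020. arXiv:1911.00874
5. Rivest, R.L., Schapire, R.E.: Inference of finite automata using homing sequences. Information and Computation **103**(2) (1993) 299–347
6. Vaandrager, F., Garhewal, B., Rot, J., Wißmann, T.: A new approach for active automata learning based on apartness. In: TACAS 2022. arXiv:2107.05419
7. Wißmann, T.: Formalized run-time analysis of active learning – coalgebraically in Agda. arXiv:2602.16427 (2026)
8. Balcázar, J.L., Díaz, J., Gavaldà, R., Watanabe, O.: Algorithms for learning finite automata from queries: A unified view. In: Advances in Algorithms, Languages, and Complexity. Kluwer (1997) 53–72
9. Kruger, L., Garhewal, B., Vaandrager, F.: Lower bounds for active automata learning. In: ICGI 2023. Volume 217 of PMLR (2023) 157–180
10. Kearns, M.J., Vazirani, U.V.: An Introduction to Computational Learning Theory. MIT Press (1994)
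11. Wißmann, T., Milius, S., Schröder, L.: Explaining behavioural inequivalence generically in quasilinear time. In: CONCUR 2021. arXiv:2105.00669
12. Du, D.Z., Hwang, F.K.: Combinatorial Group Testing and Its Applications. 2nd edn. World Scientific (2000)
13. Cover, T.M.: Enumerative source encoding. IEEE Transactions on Information Theory **19**(1) (1973) 73–77
14. Cover, T.M., Thomas, J.A.: Elements of Information Theory. 2nd edn. Wiley (2006)
15. Wißmann, T., Milius, S., Katsumata, S., Dubut, J.: A coalgebraic view on reachability. arXiv:1901.10717 (2019)
16. Adámek, J., Milius, S., Moss, L.S., Sousa, L.: Well-pointed coalgebras. Logical Methods in Computer Science **9**(3) (2013)
17. Schröder, L.: Expressivity of coalgebraic modal logic: The limits and beyond. Theoretical Computer Science **390**(2–3) (2008) 230–247
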